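# Estimation of a time–dependent density from dependent samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density which changes smoothly in time is to be recovered from samples of size $n$ taken at $N$ time points. Bott, Felber and Kohler (2014) proved consistency and a rate of convergence in $L_1$ for independent samples. We replace independence by absolute regularity, long memory included. The minimax risk is determined up to constant factors for every sequence of mixing coefficients which satisfies a doubling condition. For fixed $n$, the rate of the independent case persists if and only if the coefficients are summable. For large $n$ it persists far beyond summability. It is then attained by a median type estimate, whereas local averaging of kernel estimates loses a power of $N$.

*AMS classification:* Primary 62G07; secondary 62C20, 62G20.

*Key words and phrases:* Absolute regularity, $L_1$–error, long memory, minimax rate of convergence, time–dependent density.

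## 1 Introduction

Suppose that an $\mathbb R^d$–valued process $(X_t)_{t\in[0,1]}$ has marginal densities $f(\cdot,t)$. At each of the times $t_k=k/N$, $k=1,\dots,N$, we observe a sample

$$\mathcal D_k=(X_{k,1},\dots,X_{k,n})\quad\text{of independent points with density } f(\cdot,t_k). \tag{1}$$

The goal is to estimate $f(\cdot,t)$ at a given $t$ with small $L_1$–error. This amounts to estimating the law of $X_t$ in total variation.

For $d=1$, Bott, Felber and Kohler (2014) studied the local average

$$f_N(x,t)=\frac{\sum_{k=1}^N H\big(\frac{t-t_k}{h}\big)\,\frac1{n\tilde h}\sum_{i=1}^nK\big(\frac{x-X_{k,i}}{\tilde h}\big)}{\sum_{k=1}^N H\big(\frac{t-t_k}{h}\big)}. \tag{2}$$

Here $K$ is a symmetric, square integrable density with finite first moment, and we take $H=\frac12\mathbb 1_{[-1,1]}$. Their Theorem 1 gives consistency. Their Theorem 2 concerns compactly supported $f$ which are Hölder continuous with exponents $r\le1$ in $x$ and $p\le 1$ in $t$. For suitable bandwidths, subject to $h\ge1/N$, it bounds the expected error by a multiple of

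$$\varepsilon_0=(Nn)^{-\gamma},\qquad\text{where } \frac1\gamma=2+\frac dr+\frac1p. \tag{3}$$

Both theorems require $\mathcal D_1,\dots,\mathcal D_N$ to be independent. This excludes time series ($n=1$), samples which share units, and data which are carried over from earlier times.

We only assume absolute regularity. For random elements $U,V$ let $\beta(U,V)=\sup_E|\mathbf P_{(U,V)}(E)-(\mathbf P_U\otimes \mathbf P_V)(E)|$. Given a sequence $1\ge\beta_1\ge\beta_2\ge\dots\ge0$, we require

$$\beta\big((\mathcal D_1,\dots,\mathcal D_i),(\mathcal D_{i+k},\dots,\mathcal D_N)\big)\le\beta_k\qquad(1\le i<i+k\le N). \tag{4}$$

Independence is the case $\beta_k\equiv0$. Our main result, Theorems 2 and 3, gives matching upper and lower bounds under (4), for all $d\ge1$ and $r>0$. Two consequences for $\beta_k=k^{-\theta}$ are as follows.

- If $n$ exceeds a certain power of $N$, the rate (3) holds for all $\theta\ge\gamma$, although $\gamma<1/2$. This threshold is sharp.
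- For $\theta<1$ the estimate (2) misses the rate (3), whatever its bandwidths are. So a different estimate is needed.

For independent data, the optimal rates in closely related problems are known. See Efromovich (2007) and Bertin, Lacour and Rivoirard (2016) for conditional densities under $L_2$ losses, Li, Neykov and Balakrishnan (2022) for the integrated $L_1$ loss, and Mazzetto and Upfal (2023) for drifting distributions. Yi, Balakrishnan and Mena (2026) compare independent samples with trajectory data, but estimate a velocity field.

For a single dependent sequence, $L_1$–consistency was studied by Tran (1989). Viennet (1997) obtained the rates of the independent case for stationary sequences with summable $\beta_k$. Kristensen (2009) and Vogt (2012) treat kernel averages of nonstationary sequences whose mixing coefficients decay fast enough. Long memory appears in Hall and Hart (1990) for linear processes. Deb and Mukherjee (2024) bound empirical processes when $\sum\beta_k=\infty$, and for $n=1$ bounds of their type are the main ingredient of our upper bound. We know of no earlier matching minimax lower bound for non-summable coefficients, even for $n=1$, and of no result on the interplay between $n$ and the memory.

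Several ideas are borrowed. The estimate builds on the minimum distance method of Yatracos (1985), and the blocking argument follows Doukhan, Massart and Rio (1995). Qiao and Valiant (2018) showed that corrupting a fraction $w$ of independent batches of size $n$ costs only $w/\sqrt n$. We use their idea of estimating each probability robustly from binomial counts. Recursive majority votes go back to von Neumann (1956), and confidence sets of different levels are combined as in Devroye et al. (2016). Repeated observations serve as extremal examples in Doukhan, Massart and Rio (1994).

We write $z_+=\max\{z,0\}$ and $\|\cdot\|_1$ for the $L_1$ norm, and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the letter $c$ refer to positive constants which do not depend on $N$, $n$, $t$ or the law of the data.

Section 2 states the results and Section 3 evaluates them for polynomial mixing. The theorems are proved in Section 4.

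## 2 Main results

### 2.1 Consistency

Consistency needs no rate of mixing. This follows from a simple comparison with the independent case.

**Theorem 1** *Let $f_N(\cdot,t)=\sum_kw_k\hat f_k$, where the $w_k\ge0$ are deterministic with sum one and $\hat f_k$ is a density computed from $\mathcal D_k$. Let $e_N$ be the expected $L_1$–error of this estimate for independent samples with the same marginal laws. Under (4),*

$$\mathbf E\|f_N(\cdot,t)-f(\cdot,t)\|_1\le\inf_{\ell\ge1}\{2\beta_\ell+(2\ell+1)e_N\}.$$

*In particular, the left-hand side tends to zero if $e_N\to0$ and $\beta_k\to0$.*

**Remark 1.** The proof uses neither equidistant times nor equal sample sizes. So the convergence in mean in Theorem 1 of Bott, Felber and Kohler (2014) holds for any $\beta_k\to0$, with their other conditions unchanged. For (2), it suffices that $t\mapsto f(\cdot,t)$ is continuous in $L_1$, $h\to0$, $\tilde h\to0$, $Nh\to\infty$ and $Nhn\tilde h\to\infty$.

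### 2.2 Rate of convergence

Fix $r>0$, $p\in(0,1]$, $C>0$ and a compact set $B\subset\mathbb R^d$. Write $r=k+\alpha$ with $k\in\mathbb N_0$ and $\alpha\in(0,1]$. A function is *$(r,C)$–smooth* if its partial derivatives of order $k$ are Hölder continuous with exponent $\alpha$ and constant $C$.

Let $\mathcal G$ be the set of $(r,C)$–smooth densities vanishing outside $B$. Let $\mathcal F$ be the set of all $f$ with $f(\cdot,t)\in\mathcal G$ for all $t$ and

$$\|f(\cdot,s)-f(\cdot,t)\|_1\le C|s-t|^p\qquad(s,t\in[0,1]). \tag{5}$$

Up to the value of $C$, this is weaker than the pointwise condition $|f(x,s)-f(x,t)|\le C|s-t|^p$ of Bott, Felber and Kohler. The minimax risk is

$$R_N(t)=\inf_{\hat f}\,\sup\,\mathbf E\|\hat f-f(\cdot,t)\|_1.$$

The supremum runs over all $f\in\mathcal F$ and all laws of the data satisfying (1) and (4).

The dependence enters through the function

$$\Lambda(u)=1+\sum_{k\ge1}(\beta_k-u)_+\qquad(u>0), \tag{6}$$

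which equals one for $u\ge1$. Our regularity condition is that, for some $q>0$,

$$\Lambda(u)\le2^q\Lambda(2u)\qquad\text{for all }u>0. \tag{7}$$

It holds for every summable sequence, and whenever $\beta_k\asymp k^{-\theta}$ for some $\theta>0$.

If $\beta_k\to0$, let $\varepsilon$ be the unique positive solution of

$$N\,n\,\varepsilon^{1/\gamma}=\Lambda(\sqrt n\,\varepsilon). \tag{8}$$

Let $\rho=n^{-r/(2r+d)}$, the rate for a single sample, and put

$$\zeta=\int_0^\rho\beta_{\lceil Nx^{1/p}\rceil}\,dx. \tag{9}$$

**Theorem 2** *Assume (7). For all $N,n\ge1$ and $t\in[0,1]$ there is an estimate $\hat f$, itself a density, such that*

$$\mathbf E\|\hat f-f(\cdot,t)\|_1\le c\,(\varepsilon+\zeta+N^{-p})$$

*for all $f\in\mathcal F$ and all laws satisfying (1) and (4). The constant depends only on $r,p,d,C,B$ and $q$.*

The restriction $h\ge1/N$ of Bott, Felber and Kohler is, up to a constant, the condition

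$$n\le N^{p(2r+d)/r},\qquad\text{that is,}\quad N\rho^{1/p}\ge1. \tag{10}$$

Since

$$\varepsilon_0=\rho\,(N\rho^{1/p})^{-\gamma}\quad\text{and}\quad\gamma<p, \tag{11}$$

it implies $N^{-p}\le\varepsilon_0\le\varepsilon$.

For lower bounds the class must not be degenerate. We assume:

**(G)** Some $g\in\mathcal G$ is $(r,C')$–smooth with $C'<C$, and is constant and positive on a cube $Q$.

This holds if $B$ has interior points and $C$ is large enough.

**Theorem 3** *Assume (G) and (10), and let $t\in[0,1]$.*

*(a) If (7) holds, then $R_N(t)\gtrsim\varepsilon$.*

*(b) For every nonincreasing sequence $(\beta_k)$ we have $R_N(t)\gtrsim\zeta$.*

*Both bounds remain true if the pointwise Hölder condition in time is added to (5). Consequently, under (7),*

$$R_N(t)\asymp\varepsilon+\zeta\qquad\text{for every }t\in[0,1].$$

**Remark 2.** In (8) the sample size $Nn$ is divided by $\Lambda$, and only the part of each $\beta_k$ above the level $\sqrt n\,\varepsilon$ counts. The term $\zeta$ is the price of rare events on which all samples near $t$ carry no more information than one sample. By (b), if $\beta_k\not\to0$ and $n$ is bounded, then no estimate is uniformly consistent.

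**Remark 3.** If (10) fails, then $\varepsilon=\varepsilon_0\le N^{-p}$ and $\zeta\le\rho\le N^{-p}$. Under (G) we also have $R_N(0)\gtrsim N^{-p}$, because a perturbation of size $(N^{-p}-s^p)_+$ at time $s$ is not observed. Hence, under (7) and (G), $\sup_tR_N(t)\asymp\varepsilon+\zeta+N^{-p}$ for all $N$ and $n$.

**Remark 4.** Suppose that (10) holds and $n\ge N^{2pr/(dp+r)}$, which means $\sqrt n\,\varepsilon_0\ge1$. Then $\varepsilon=\varepsilon_0$. Lemma 3 below, with $m=\lceil N\varepsilon_0^{1/p}\rceil$, then gives a median estimate which does not depend on $(\beta_k)$. Its error is $O_{\mathbf P}(\varepsilon_0)$ for *every* sequence $\beta_k\to0$, however slowly it decays.

The estimate of Theorem 2 uses $(\beta_k)$ and the parameters of $\mathcal F$, and it searches through a net of $\mathcal G$. We make no claim about adaptation or computing time.

### 2.3 Suboptimality of local averaging

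**Theorem 4** *Let $d=1$, $r\le1$ and $\beta_k=k^{-\theta}$ with $\theta\in(0,1)$. Assume (G), and let $n\le N^\nu$ for a fixed $\nu<p(2r+1)/r$. There is $\delta>0$ such that, for all $t$ and all deterministic bandwidths $h\ge1/N$ and $\tilde h>0$, the estimate (2) satisfies*

$$\sup\,\mathbf E\|f_N(\cdot,t)-f(\cdot,t)\|_1\gtrsim N^\delta\,\varepsilon_0 .$$

*The supremum is the same as in the definition of $R_N(t)$.*

## 3 Application to polynomially mixing samples

In this section we assume (G) and (10).

**Corollary 1** *Let $\beta_k=k^{-\theta}$ and*

$$\varepsilon_\theta=\big(N\,n^{(1+\theta)/(2\theta)}\big)^{-1/(1+1/\theta+d/r+1/p)}.$$

*For every $t\in[0,1]$,*

$$R_N(t)\asymp\begin{cases}\varepsilon_0,&\theta>1,\\[2pt] \varepsilon_0\,\big(1+(\log\frac1{\sqrt n\,\varepsilon_0})_+\big)^\gamma,&\theta=1,\\[2pt] \varepsilon_0+\varepsilon_\theta,&\gamma\le\theta<1,\\[2pt] N^{-\theta}\rho^{1-\theta/p}+\varepsilon_\theta,&0<\theta<\gamma.\end{cases}$$

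**Proof.** For $\theta>1$, $\theta=1$ and $\theta<1$, the function $\Lambda(u)$ has the order $1$, $1+(\log(1/u))_+$ and $\max\{1,u^{1-1/\theta}\}$, respectively. So (7) holds. Solving (8) gives the first two expressions as the order of $\varepsilon$, and gives $\varepsilon\asymp\varepsilon_0+\varepsilon_\theta$ for $\theta<1$.

Further, $\zeta=\rho\int_0^1\lceil N\rho^{1/p}y^{1/p}\rceil^{-\theta}dy$. For $\theta\le\gamma$ this has the order $\rho(N\rho^{1/p})^{-\theta}$, which is at least $\varepsilon_0$ by (11). By monotonicity in $\theta$, we have $\zeta\lesssim\varepsilon_0$ for $\theta\ge\gamma$. □

For $\gamma\le\theta<1$, the rate (3) therefore holds exactly when $n\gtrsim N^{2pr/(dp+r)}$.

As an example take $d=p=r=1$, $n=N$ and $\theta=1/2$. The minimax rate is $N^{-1/2}$, as for independent samples. By (20) below, the estimate (2) cannot do better than $N^{-5/11}$.

**Corollary 2** *If $\sum_k\beta_k<\infty$, then $R_N(t)\asymp\varepsilon_0$. If $\sum_k\beta_k=\infty$ and $n$ is fixed, then $R_N(t)/\varepsilon_0\to\infty$.*

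**Proof.** In the first case $\Lambda$ is bounded and $\beta_k\lesssim1/k$. So $\varepsilon\asymp\varepsilon_0$ and $\zeta\lesssim\varepsilon_0$.

In the second case we shrink the model by passing to $\min\{\beta_k,1/k\}$. By Cauchy's condensation test this sequence is not summable either. Its function $\Lambda$ satisfies $\Lambda(u)-\Lambda(2u)\le1$, and hence (7). Since $\varepsilon\to0$, Theorem 3 gives $R_N(t)/\varepsilon_0\gtrsim\Lambda(\sqrt n\,\varepsilon)^\gamma\to\infty$. □

## 4 Proofs

### 4.1 Proof of Theorem 1

We use the coupling of Berbee (1979) in its sequential form (see Doukhan, Massart and Rio (1995)).

**Lemma 1** *Let $Y_1,\dots,Y_J$ be random vectors with $\beta((Y_1,\dots,Y_{j-1}),Y_j)\le b$ for all $j\ge2$. On an extended probability space there are independent $Y_1^*,\dots,Y_J^*$ such that $Y_j^*$ has the law of $Y_j$ and $\mathbf P(Y_j^*\ne Y_j)\le b$.*

Put $Z_k=w_k(\hat f_k-\mathbf E\hat f_k)$, and let $Z_1^*,\dots,Z_N^*$ be independent with the same marginal laws. For a residue class $S$ modulo $\ell$, Lemma 1 gives

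$$\mathbf E\Big\|\sum_{k\in S}Z_k\Big\|_1\le2\beta_\ell\sum_{k\in S}w_k+\mathbf E\Big\|\sum_{k\in S}Z_k^*\Big\|_1 .$$

By Jensen's inequality, the bias $\|\mathbf Ef_N(\cdot,t)-f(\cdot,t)\|_1$ is at most $e_N$, and the last expectation is at most $\mathbf E\|\sum_{k=1}^NZ^*_k\|_1\le2e_N$. Now sum over the $\ell$ classes and add the bias. □

### 4.2 Preliminaries to the proof of Theorem 2

In this subsection we assume (10) and $\beta_k\to0$. Put

$$u=\sqrt n\,\varepsilon,\qquad D=\varepsilon^{-d/r},\qquad m_0=N\varepsilon^{1/p}.$$

Then (8) reads

$$m_0u^2=D\,\Lambda(u). \tag{12}$$

We have $m_0\ge1$, because $\varepsilon\ge N^{-p}$. At the point $\rho$, the left side of (8) equals $N\rho^{1/p}\ge1$ and the right side equals one. Hence $\varepsilon\le\rho\le1$ and $D\ge1$.

If (7) holds, iteration gives

$$\Lambda(s)\le(2s'/s)^q\Lambda(s')\qquad(0<s\le s'). \tag{13}$$

In particular $k\beta_k/2\le\Lambda(\beta_k/2)\le(4/\beta_k)^q$ if $\beta_k>0$. So $\beta_k\lesssim k^{-1/(q+1)}$, with a constant depending only on $q$.

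For $x\in(0,1]$, the class $\mathcal G$ has an $x$–net $\mathcal G_x\subset\mathcal G$ in $L_1$ with at most $\exp(cx^{-d/r})$ elements (Kolmogorov and Tikhomirov (1961)). Let $\mathcal A_x$ consist of the sets $\{g'>g''\}$ with $g',g''\in\mathcal G_x$.

**Lemma 2** (Yatracos (1985)) *Given any numbers $\hat\mu(A)$, $A\in\mathcal A_x$, let $\hat g$ minimize $\max_{A}|\int_Ag'-\hat\mu(A)|$ over $g'\in\mathcal G_x$. For every $g'\in\mathcal G$,*

$$\|\hat g-g'\|_1\le3x+4\max_{A\in\mathcal A_x}\Big|\hat\mu(A)-\int_Ag'\Big|.$$

**Proof.** Let $g^*\in\mathcal G_x$ be within $x$ of $g'$. Scheffé's identity and the definition of $\hat g$ give $\|\hat g-g^*\|_1\le4\max_A|\int_Ag^*-\hat\mu(A)|$. Moreover $|\int_A(g^*-g')|\le x/2$ for every $A$. □

We now define an estimate $\hat g_I$ from an interval $I$ of $m$ consecutive indices. Let $\hat\mu_k(A)$ be the proportion of points of $\mathcal D_k$ in $A$, and let $\mu_k(A)$ be its mean. For $a,\pi\in[0,1]$ put

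$$\psi_a(z)=\max\{-1,\min\{1,\sqrt n\,(z-a)/4\}\},\qquad\Gamma_a(\pi)=\mathbf E\,\psi_a\big(\mathrm{Bin}(n,\pi)/n\big).$$

Let $u_0\in(0,1]$ be a constant. For $A\in\mathcal A_\varepsilon$ define $\hat\mu(A)$ as follows.

- If $u\ge u_0$, it is a median of the numbers $\hat\mu_k(A)$, $k\in I$.
- If $u<u_0$, it minimizes $\big|\frac1m\sum_{k\in I}\psi_a(\hat\mu_k(A))-\Gamma_a(a)\big|$ over $a\in\varepsilon\mathbb Z\cap[0,1]$.

Let $\hat g_I\in\mathcal G_\varepsilon$ be the estimate of Lemma 2 for these numbers.

**Lemma 3** *Let $\eta\in(0,1)$ and $b\ge1$. There are constants $u_0$ and $c_1$ such that, if $m_0\le m\le bm_0$ and $k_1$ is the first index of $I$,*

$$\mathbf P\big(\|\hat g_I-f(\cdot,t_{k_1})\|_1>c_1\varepsilon\big)\le\eta .$$

*The constants depend on $(\beta_k)$ only through an index $\ell_0$ with $\beta_{\ell_0}\le\eta/8$.*

**Proof.** Write $\mu=\mu_{k_1}$. By (5), $|\mu_k(A)-\mu(A)|\lesssim\varepsilon$ for all $k\in I$ and all $A$. By Lemma 2, it suffices to show that $\max_A|\hat\mu(A)-\mu(A)|\lesssim\varepsilon$ with probability at least $1-\eta$.

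*Case $u<u_0$.* The constants in this case will not depend on $u_0$. Put

$$T_a(A)=\frac1m\sum_{k\in I}\psi_a(\hat\mu_k(A)),\qquad\Delta=\max_{a,A}|T_a(A)-\mathbf ET_a(A)|.$$

The maximum has at most $e^{cD}$ terms. We first show that $\mathbf E\Delta\lesssim u$.

Let $\ell$ be the first index with $\beta_\ell\le2u$. For $k<\ell$ we have $\beta_k-u\ge\max\{u,\beta_k/2\}$. Therefore

$$\ell u\le\Lambda(u),\qquad1+4\sum_{1\le k<\ell}\beta_k\le8\Lambda(u).$$

Cut $I$ into consecutive blocks of length $\ell$, the last one possibly shorter. Apply Lemma 1 to the odd blocks, and separately to the even blocks. As $|\psi_a|\le1$, this changes $\Delta$ by at most $2\beta_\ell\le4u$ in mean.

Two summands at distance $k$ have covariance at most $2\beta_k$. So the centered sum over a block is bounded by $2\ell$, and its variance is at most $8\Lambda(u)$ times the length of the block. Bernstein's inequality and a union bound, applied to each parity, give

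$$\mathbf E\Delta\lesssim u+\sqrt{\frac{D\Lambda(u)}m}+\frac{D\ell}m\lesssim u .$$

The last step uses (12) and $\ell\le\Lambda(u)/u$.

Next we study $\Gamma_a$. With $Y\sim\mathrm{Bin}(n-1,\pi)$,

$$\Gamma_a'(\pi)=n\,\mathbf E\{\psi_a((Y+1)/n)-\psi_a(Y/n)\}\in[0,\sqrt n/4].$$

By Chebyshev's inequality, $|Y-(n-1)\pi|\le\sqrt n$ with probability at least $3/4$. If $|\pi-a|\le1/\sqrt n$, then on this event $Y/n$ and $(Y+1)/n$ lie within $3/\sqrt n$ of $a$, where $\psi_a$ is linear. So $\Gamma'_a(\pi)\ge3\sqrt n/16$ for these $\pi$. By monotonicity,

$$|\Gamma_a(\pi)-\Gamma_a(a)|\ge\tfrac3{16}\min\{1,\sqrt n\,|\pi-a|\}\qquad(a,\pi\in[0,1]). \tag{14}$$

The upper bound on $\Gamma_a'$ gives $|T_a(A)-\Gamma_a(\mu(A))|\le\Delta+cu$ for all grid points $a$. At a grid point within $\varepsilon$ of $\mu(A)$, the criterion defining $\hat\mu(A)$ is thus at most $\Delta+cu$, with a larger $c$. The same holds at the minimizer. Now (14) yields

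$$\tfrac3{16}\min\{1,\sqrt n\,|\hat\mu(A)-\mu(A)|\}\le2\Delta+cu\qquad\text{for all }A .$$

By Markov's inequality, the right side is at most $c_2u$ with probability at least $1-\eta$. Choose $u_0$ with $c_2u_0\le3/16$. Then the minimum is smaller than one, and $|\hat\mu(A)-\mu(A)|\lesssim u/\sqrt n=\varepsilon$.

*Case $u\ge u_0$.* Apply Lemma 1 within each residue class of $I$ modulo $\ell_0$. By Markov's inequality, fewer than $m/4$ samples are changed, except with probability $4\beta_{\ell_0}\le\eta/2$.

Call a coupled sample *deviant* for $A$ if its proportion of points in $A$ differs from its mean by more than $c_3\varepsilon$. By Hoeffding's inequality this has probability at most $2e^{-2c_3^2u^2}$. For large $c_3$, a given class therefore contains $m/(4\ell_0)$ or more deviant samples with probability at most

$$2^m\big(2e^{-2c_3^2u^2}\big)^{m/(4\ell_0)}\le e^{-c_3^2u^2m/(4\ell_0)}\le e^{-c_3^2D/(4\ell_0)} .$$

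Here we used $u\ge u_0$ and (12). For $c_3$ large enough, the sum over all classes and all $A\in\mathcal A_\varepsilon$ is at most $\eta/2$.

Outside these two exceptional events, for every $A$ more than half of the indices $k\in I$ satisfy $|\hat\mu_k(A)-\mu_k(A)|\le c_3\varepsilon$. So every median lies within $c\varepsilon$ of $\mu(A)$. □

### 4.3 Proof of Theorem 2

In the *first step* we use a single sample. Choose $k_0$ with $|t_{k_0}-t|\le1/N$. Let $\tilde g$ be the estimate of Lemma 2 with $x=\rho$ and $\hat\mu=\hat\mu_{k_0}$. Since $\rho^{-d/r}=n\rho^2$, Hoeffding's inequality gives

$$\mathbf P\big(\|\tilde g-f(\cdot,t)\|_1>3\rho+CN^{-p}+4y\big)\le\exp(cn\rho^2-2ny^2)\qquad(y>0).$$

If (10) fails, then $\rho\le N^{-p}$, and $\tilde g$ proves the theorem. So assume (10), and put

$$\tau=\sqrt{\log(1/\varepsilon)/n},\qquad\bar\rho=\min\{1,\rho+\tau\}.$$

Then $\|\tilde g-f(\cdot,t)\|_1\le c_4\bar\rho$ with probability at least $1-\varepsilon$.

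In the *second step* we define the estimate. Fix $\ell_1$, depending only on $q$, with $\beta_{\ell_1}\le1/100$. Put $m=\ell_1\lceil m_0\rceil$, and use Lemma 3 with $\eta=1/30$ and $b=2\ell_1$.

An interval of length $5^jm$, $j\ge1$, splits into five equal parts. Call the first, third and fifth part its *children*. We define recursively when an interval *accepts* a density $g'$ with radius $x$:

- An interval $I$ of length $m$ accepts if $\|g'-\hat g_I\|_1\le x$.
- A longer interval accepts if at least two of its children do.

Two majorities among three children have a common member. By induction, two densities accepted by one interval with radius $x$ are at distance at most $2x$.

Let $J$ be the largest $j\ge0$ with $5^jm\le N\bar\rho^{1/p}$, and let $J=-1$ if there is none. For $0\le j\le J$ choose an interval $I_j\subset\{1,\dots,N\}$ of length $5^jm$ containing $k_0$. Let $\mathcal S_j$ be the set of all $g'\in\mathcal G_\varepsilon$ which $I_j$ accepts with radius

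$$x_j=(c_1+1)\varepsilon+C(5^jm/N)^p .$$

Let $\mathcal S_{J+1}$ be the set of all $g'\in\mathcal G_\varepsilon$ within $x_{J+1}=c_4\bar\rho+\varepsilon$ of $\tilde g$. For $0\le j\le J+1$, the set $\mathcal S_j$ has diameter at most $2x_j$, and $x_j\lesssim5^{jp}\varepsilon$.

Take the smallest $j$ for which $\mathcal S_j\cap\dots\cap\mathcal S_{J+1}$ is nonempty, and let $\hat f$ be the first element of this intersection. If $\mathcal S_{J+1}$ is empty, put $\hat f=\tilde g$.

In the *third step* we bound the risk. Call an interval of length $m$ *bad* if the event in Lemma 3 occurs. Call a longer interval bad if at least two of its children are bad. Let $\delta_j$ be the largest probability of being bad among the intervals of length $5^jm$. Then $\delta_0\le1/30$, and (4) gives

$$\delta_j\le3\delta_{j-1}^2+3\beta_{5^{j-1}m}.$$

By induction $\delta_j\le1/30$, and so $\delta_j\le\delta_{j-1}/10+3\beta_{5^{j-1}m}$. Multiplying by $5^{jp}$ and summing, we get

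$$\sum_{j=0}^J5^{jp}\delta_j\le\frac1{15}+30\sum_{j=0}^{J-1}5^{jp}\beta_{5^jm}. \tag{15}$$

Let $g^*\in\mathcal G_\varepsilon$ be within $\varepsilon$ of $f(\cdot,t)$. If $I_j$ is not bad, then $g^*\in\mathcal S_j$ by (5). Also $\mathbf P(g^*\notin\mathcal S_{J+1})\le\varepsilon$.

Let $j^*$ be the largest $j$ with $g^*\notin\mathcal S_j$, and let $j^*=-1$ if there is none. If $j^*\le J$, then both $\hat f$ and $g^*$ lie in $\mathcal S_{j^*+1}$. Otherwise the error is at most $2$. Hence

$$\mathbf E\|\hat f-f(\cdot,t)\|_1\le3\varepsilon+2x_0+2\sum_{j=0}^Jx_{j+1}\delta_j .$$

Put $y_j=(5^jm/N)^p$, so that $5^{jp}\varepsilon\le y_j\le\bar\rho$ for $j\le J$. For $x$ in the disjoint intervals $(5^{-p}y_j,y_j]$ we have $\beta_{\lceil Nx^{1/p}\rceil}\ge\beta_{5^jm}$. Together with (15), this gives

$$\mathbf E\|\hat f-f(\cdot,t)\|_1\lesssim\varepsilon+\int_0^{\bar\rho}\beta_{\lceil Nx^{1/p}\rceil}dx\le\varepsilon+\zeta+\tau\,\beta_{\lceil N\rho^{1/p}\rceil}. \tag{16}$$

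In the *fourth step* we remove the last term of (16). If $\tau\le\rho$, it is at most $\zeta$.

Otherwise $n^{d/(2r+d)}<\log(1/\varepsilon)$. We may assume that $\varepsilon$ is below a suitable constant, since the error never exceeds $2$. Then $u\le1$. Put $s=\beta_{\lceil m_0\rceil}/2$; we may assume $s>0$. By (6) and (12),

$$m_0s\le\Lambda(s),\qquad\Lambda(u)\le m_0u/D .$$

Since $\Lambda$ is nonincreasing and $D\ge1$, this forces $s\le u$. Now (13) gives $m_0s\le(2u/s)^qm_0u/D$, that is, $s\lesssim uD^{-1/(q+1)}$. As $\varepsilon\le\rho$, the last term of (16) is at most

$$2\tau s\lesssim\varepsilon\,\sqrt{\log(1/\varepsilon)}\;\varepsilon^{d/(r(q+1))}\lesssim\varepsilon.\qquad\square$$

### 4.4 Preliminaries to the proofs of Theorems 3 and 4

Let $g$ and $Q$ be as in (G). Fix a smooth function $\varphi\ne0$ with $|\varphi|\le1$, supported inside the unit cube and odd about its center. For a *scale* $x\in(0,1]$, divide $Q$ into $M=\lceil x^{-1/r}\rceil^d$ equal cubes. Let $\varphi_l$ be the copy of $\varphi$, of the same height, on the $l$-th cube. Put

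$$g_\vartheta=g\cdot\Big(1+\sum_{l=1}^M\vartheta_l\varphi_l\Big).$$

This is a density if $\max_l|\vartheta_l|\le1$. It belongs to $\mathcal G$ if $\max_l|\vartheta_l|\le\kappa x$, where $\kappa\le1/6$ is a sufficiently small constant. We decrease $\kappa$ further when needed.

Call $\omega,\omega'\in\{-1,1\}^M$ *neighbors* if they differ in one coordinate. We use three facts.

**(F1)** For neighbors and $0\le a\le1$ we have $d_H^2(g_{a\omega},g_{a\omega'})\le2a^2/M$. This follows from $(\sqrt{1+z}-\sqrt{1-z})^2\le2z^2$.

**(F2)** Let the data have law $P_\omega$ and let the target be $g_{\vartheta+a\omega}$. If $d_H^2(P_\omega,P_{\omega'})\le1/4$ for all neighbors, then the expected $L_1$–error of any estimate, averaged over $\omega$, is $\gtrsim a$. This is Assouad's lemma (Tsybakov (2009), Section 2.7), since changing one sign changes the target on one cube by $\asymp a/M$ in $L_1$.

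**(F3)** If $U$ and $V$ are independent given an event $E$, then $\beta(U,V)\le3\,\mathbf P(E^c)$. Indeed, conditioning on $E$ moves the joint law and each marginal by at most $\mathbf P(E^c)$ in total variation.

### 4.5 Proof of Theorem 3

**Proof of (a).** Take the scale $x=\varepsilon$, so that $M\ge D$. Put

$$a=\kappa\varepsilon,\qquad\lambda(s)=(1-|s-t|^p/\varepsilon)_+,\qquad f_\omega(\cdot,s)=g_{\lambda(s)a\omega}.$$

For small $\kappa$, the function $f_\omega$ belongs to $\mathcal F$ and satisfies the pointwise Hölder condition in time. The indices with $\lambda(t_k)>0$ are consecutive, and there are at most $3m_0$ of them. By (F2), it suffices to construct laws $P_\omega$ satisfying (1) and (4) such that $d_H^2(P_\omega,P_{\omega'})\lesssim\kappa^2$ for neighbors.

If $u\ge1/2$, take independent samples. By (F1) and (12), $d_H^2\le6\kappa^2\Lambda(u)\le6\kappa^22^q$.

From now on let $u<1/2$. We split the law of one sample into components, and repeat the $j$-th component $2^j$ times.

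In the *first step* we define the components. Put

$$W_0=1,\qquad W_j=\tfrac13(\beta_{2^j}-2u)_+\quad(j\ge1),\qquad w_j=W_j-W_{j+1}.$$

Let $J$ be the last index with $W_J>0$. If $J\ge1$, then $2^Ju\le\Lambda(u)$. By (12), $2^J\le m_0$ in all cases.

The function $G(y)=\sum_{j=0}^Jw_je^{2^jy}$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$ with $G(0)=1$. Define

$$v_j(z)=w_j\exp\big(2^jG^{-1}(z)\big),\qquad\text{so that}\quad\sum_jv_j(z)=z\quad(z>0).$$

Let $P_0$ be the law of $n$ independent points from $g$. Let $L_\omega$ be the density, with respect to $P_0$, of $n$ independent points from $g_{a\omega}$. By the symmetry of $\varphi$, the law of $L_\omega$ under $P_0$ does not depend on $\omega$. Hence the weights $\tilde w_j=\mathbf E_0v_j(L_\omega)$ do not depend on $\omega$ either.

For $w_j>0$ let $Q_{j,\omega}$ have the $P_0$–density $v_j(L_\omega)/\tilde w_j$. Then $\sum_j\tilde w_jQ_{j,\omega}$ is the law of $n$ independent points from $g_{a\omega}$.

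All differences $v_j(z)-w_j$ have the sign of $z-1$, and their sum is $z-1$. So

$$W_j-(1-z)_+\le\sum_{i\ge j}v_i(z)\le W_j+(z-1)_+ . \tag{17}$$

Moreover $\mathbf E_0(L_\omega-1)_+\le((1+a^2)^n-1)^{1/2}\le2\kappa u\le2u/3$. It follows that

$$\sum_{i\ge j}\tilde w_i\le\beta_{2^j}/3\qquad(1\le j\le J). \tag{18}$$

In the *second step* we construct the data. Cover the indices with $\lambda(t_k)>0$ by $m\le4m_0$ consecutive integers, where $m$ is a multiple of $2^J$. Integers outside $\{1,\dots,N\}$ are discarded at the end.

Start with blocks of length $2^J$. Independently, each block of length $2^j$ is kept with probability $\tilde w_j/(\tilde w_0+\dots+\tilde w_j)$. Otherwise it is halved, and the halves are treated in the same way. Every index then lies in a kept block of length $2^j$ with probability $\tilde w_j$. The expected number of such blocks is $m\tilde w_j2^{-j}$.

For each kept block of length $2^j$ draw one sample from $Q_{j,\omega}$, independently, and assign it to all indices of the block. To obtain $\mathcal D_k$, retain each point of the assigned sample independently with probability $\lambda(t_k)$, and otherwise replace it by a fresh point from $g$. All remaining samples are drawn independently from $P_0$. Then (1) holds for $f_\omega$.

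To check (4), fix $i$ and $k$. Let $E$ be the event that all dyadic blocks containing both $i$ and $i+k$ are halved. Given $E$, the samples up to $i$ and those from $i+k$ on are functions of disjoint families of independent variables. Outside $E$, the index $i$ lies in a kept block of length greater than $k$. By (18), $\mathbf P(E^c)\le\beta_k/3$. So (F3) gives (4).

In the *third step* we bound the Hellinger distance. Fix neighbors, and write $L=L_\omega$ and $L'=L_{\omega'}$. Neither the law of the partition nor the replacement step depends on $\omega$. Subadditivity of $d_H^2$ over independent draws therefore gives

$$d_H^2(P_\omega,P_{\omega'})\le m\,\mathbf E_0\sum_j2^{-j}\Big(\sqrt{v_j(L)}-\sqrt{v_j(L')}\Big)^2 . \tag{19}$$

Put $S(z)=\sum_j2^jv_j(z)$. Then $v_j'=2^jv_j/S$. So the curve $z\mapsto\big(\sqrt{2^{-j}v_j(z)}\big)_j$ has squared Euclidean speed $1/(4S(z))$.

With $\sigma=2u+3(1-z)_+$, summation by parts and (17) give

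$$S(z)=z+\sum_{j\ge1}2^{j-1}\sum_{i\ge j}v_i(z)\ge z+\frac16\sum_{j\ge1}2^j(\beta_{2^j}-\sigma)_+\ge z+\frac{(\Lambda(\sigma)-2)_+}6 .$$

For $z\ge1/3$ this is at least $\Lambda(\sigma)/6$. For $z<1/3$ we have $\Lambda(\sigma)=1$. In both cases (13) yields

$$S(z)\gtrsim\min\{z,1\}\,\Lambda(u)\,(1+|z-1|/u)^{-q}.$$

Hence the sum in (19) is at most $c\,(L-L')^2Z/\Lambda(u)$, where

$$Z=\Big(1+\frac1L+\frac1{L'}\Big)\Big(1+\frac{|L-1|+|L'-1|}u\Big)^q .$$

Under $P_0$, condition on the cube, if any, into which each of the $n$ points falls. Let $n'$ be the number of points in the cube where $\omega$ and $\omega'$ differ. Conditionally, $L=\prod_{i=1}^n(1+a\xi_i)$ with independent symmetric $\xi_i\in[-1,1]$. The product $L'$ arises by reversing $n'$ of the signs.

Since $a\le1/2$ and $na^2\le1$, every partial product has bounded moments of each fixed positive or negative order. By Burkholder's inequality, a product of $k$ factors then differs from one by $O(a\sqrt k)$ in every fixed moment norm. It follows that, conditionally, $Z$ has a bounded second moment and $(L-L')^2$ has $L_2$ norm $O(a^2n')$. These bounds are uniform in $\kappa\le1/6$.

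Finally $\mathbf E_0n'\le n/M$. The Cauchy–Schwarz inequality and (12) give

$$d_H^2(P_\omega,P_{\omega'})\lesssim\frac{m_0\,na^2}{M\Lambda(u)}\le\kappa^2\frac{m_0u^2}{D\Lambda(u)}=\kappa^2 .$$

**Proof of (b).** Take the scale $x=\rho$, so that $M\ge n\rho^2$. Let $J\ge0$ be the largest integer with $2^J\le N\rho^{1/p}$. Put $y_j=(2^{j-1}/N)^p$, and for $0\le j\le J$ let

$$a_j=y_j-y_{j-1},\qquad b_j(s)=\text{length of }[y_{j-1},y_j]\cap[\,|s-t|^p,\infty).$$

Then $b_j\le b_j(t)=a_j$, $\sum_jb_j\le\rho$ and $\sum_j|b_j(s)-b_j(s')|\le|s-s'|^p$. For sign vectors $\omega_0,\dots,\omega_J$ put

$$f(\cdot,s)=g_{\vartheta(s)},\qquad\vartheta(s)=\kappa\sum_jb_j(s)\,\omega_j .$$

For small $\kappa$, this function belongs to $\mathcal F$ and satisfies the pointwise Hölder condition in time.

Draw $V\in\{-1,0,\dots,J\}$ with $\mathbf P(V\ge j)=\beta_{2^j}/3$ for $0\le j\le J$. If $V=-1$, draw independent samples. If $V=j\ge0$, draw one sample $Y=(Y_1,\dots,Y_n)$ from $g_{2\kappa a_j\omega_j}$. Independently for all $k$ and $i$, set $X_{k,i}=Y_i$ with probability $\pi_k=b_j(t_k)/(2a_j)\le1/2$. Otherwise draw $X_{k,i}$ afresh from $g_{\vartheta'}$, where

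$$\vartheta'=\frac\kappa{1-\pi_k}\sum_{j'\ne j}b_{j'}(t_k)\,\omega_{j'} .$$

Then (1) holds for each value of $V$.

To check (4) at lag $k$, let $E=\{2^V\le k\}$, so that $\mathbf P(E^c)\le\beta_k/3$. On $E$, only indices at distance less than $k/2$ from $Nt$ can use $Y$. One of the two groups of samples in (4) contains no such index. Given any value of $V$ in $E$, that group is independent of the other one, and its law does not depend on this value. So the groups are independent given $E$, and (F3) applies.

Now let all signs be independent and uniform. Condition on $V=j\ge0$ and on all $\omega_{j'}$ with $j'\ne j$. The data then arise from $Y$ by a randomization which does not involve $\omega_j$. By (F1), neighboring values of $\omega_j$ give

$$d_H^2\le8\kappa^2n\rho^2/M\le1/4.$$

By (F2), the conditional risk of any estimate is $\gtrsim a_j$. Since the $a_j$ grow geometrically,

$$R_N(t)\gtrsim\sum_{j=0}^J\mathbf P(V=j)\,a_j\gtrsim\sum_{j=0}^J\mathbf P(V\ge j)\,a_j\asymp\sum_{j=0}^J\Big(\frac{2^j}N\Big)^p\beta_{2^j}\gtrsim\zeta .$$

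For the last step, split the integral (9) at the points $(2^j/N)^p$. □

### 4.6 Proof of Theorem 4

Let $R$ be the maximal risk of (2), and let $m$ be the number of $k$ with $|t_k-t|\le h$. Write $K_{\tilde h}=K(\cdot/\tilde h)/\tilde h$. By Theorem 3, $R\gtrsim\varepsilon_0\ge N^{-p}$. We may assume that $R$ is below a suitable constant, since otherwise $\delta=\gamma$ works.

In the *first step* we use that the bias never exceeds $R$ in $L_1$. Consider the time–constant densities $g$ and $g_\vartheta$, with scale $x$ and all $\vartheta_l=\kappa x$. Their difference $\chi$ satisfies $\|\chi\|_1\asymp x$ and $\|K_{\tilde h}*\chi-\chi\|_1\le2R$. Each bump has integral zero, so

$$\|K_{\tilde h}*\chi\|_1\le\|\chi\|_1\sup_{|z|\le cx^{1/r}/\tilde h}\|K(\cdot-z)-K\|_1 .$$

The supremum is at most $1/2$ if $x$ is a small multiple of $\min\{1,\tilde h\}^r$. Hence $\tilde h\lesssim R^{1/r}$.

Next compare the time–constant density $g$ with $f(\cdot,s)=g_{\kappa|s-t|^p}$, at scale one. The targets at time $t$ agree. For $m\ge2$, the means of the estimate differ by $\gtrsim(m/N)^p$ in $L_1$, because $\tilde h$ is small. So $m\lesssim NR^{1/p}$. This also holds for $m=1$, since $R\gtrsim N^{-p}$.

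In the *second step* we bound the stochastic error from below. Put

$$z=m\min\{1,n\tilde h\},\qquad\ell=\max\{1,\lfloor z^{1/(1+\theta)}\rfloor\}.$$

Let $f(\cdot,s)=g$ for all $s$. Choose $\lfloor m/\ell\rfloor$ disjoint blocks of length $\ell$ in the time window. Independently, *freeze* each block with probability $\ell^{-\theta}/3$: all its samples are then copies of one sample. Apart from this, the samples are independent. By (F3), condition (4) holds.

For $y$ in the middle half of $Q$ and $X$ with density $g$, the centered variable $K_{\tilde h}(y-X)-\mathbf EK_{\tilde h}(y-X)$ exceeds $c/\tilde h$ with probability at least $c\tilde h$. We condition on the set of frozen blocks, and let $F$ be their number. We use the Marcinkiewicz–Zygmund inequality $\mathbf E|\sum\xi_i|\gtrsim\mathbf E(\sum\xi_i^2)^{1/2}$ for independent centered variables, and keep only the $Fn$ frozen points. Since a binomial variable with mean $\mu$ has expected square root $\gtrsim\min\{\mu,\sqrt\mu\}$, we obtain

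$$2R\ge\mathbf E\|f_N(\cdot,t)-\mathbf Ef_N(\cdot,t)\|_1\gtrsim\frac\ell{mn\tilde h}\,\mathbf E\min\big\{Fn\tilde h,(Fn\tilde h)^{1/2}\big\}.$$

The variable $F$ is binomial with mean $\asymp m\ell^{-1-\theta}\ge1$. So $F\gtrsim m\ell^{-1-\theta}$ with probability bounded away from zero. For $z<1$ this would give $R\gtrsim1$, which was excluded. For $z\ge1$ it gives, with $\theta'=\theta/(1+\theta)<1/2$,

$$R\gtrsim m^{-\theta'}\min\{(n\tilde h)^{-\theta'},(n\tilde h)^{-1/2}\}.$$

Inserting the bounds of the first step, we get

$$R\gtrsim(NR^{1/p})^{-\theta'}\min\{(nR^{1/r})^{-\theta'},(nR^{1/r})^{-1/2}\}. \tag{20}$$

Write $R=T\varepsilon_0$ with $T\gtrsim1$. Since $Nn\,\varepsilon_0^{1/p+1/r}=\varepsilon_0^{-2}$, inequality (20) implies

$$T^{1+1/p+1/r}\gtrsim\min\{N\varepsilon_0^{1/p},\,\varepsilon_0^{-2}\}^{1/2-\theta'} .$$

By (11) and $n\le N^\nu$, the right side is at least a fixed positive power of $N$. □
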